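# "No Free Lunch" in Neural Architectures: A Short Proof by Pythagoras and One Extra Edge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Huang and Wang (2023) argue that no ReLU architecture in a graph-based search space is optimal at once for expressivity, convergence and generalization. We give a short, self-contained proof for their model and their indicators. Pythagoras' theorem shows that the most expressive architecture is the deepest chain. One extra edge then strictly improves the chain in both other respects. A further estimate shows that the optimizers for convergence and generalization are wide and shallow. No kernel recursion is needed. The three path-sum formulas on which the original argument rests are false as printed, so we neither use nor prove them, and we give counterexamples.

## 1 Introduction

Training-free architecture search ranks networks by quantities computed at initialization. Chen, Huang and Wang (2023), cited below as CHW, study three of them:

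- the Jacobian norm along a circle of inputs, for expressivity;
- the least eigenvalue of the neural network Gaussian process (NNGP) kernel, for convergence;
- the least eigenvalue of the neural tangent kernel (NTK), for generalization.

Their main result is that these cannot be optimized together. The first favors deep, narrow graphs, and the other two favor wide, shallow ones.

Their argument expands each indicator over paths. It uses a length estimate for chains, the explicit ReLU kernel and its derivative, and the NTK recursion. For the eigenvalues it produces only upper bounds, which cannot by themselves locate a maximizer. This suggests two questions.

*Q1: Can the conflict be proved without computing the indicators?*

*Q2: Do the actual optimizers have the predicted shapes?*

Our contributions answer both.

- We prove the **"no free lunch"** theorem for every space with at least three nodes, at large channel width. The proof of the conflict consists of Appendices A.1 and B.1 and relies on no result about neural networks.
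- We determine the most expressive architecture exactly. We also show that every kernel optimizer has a constant fraction of all possible paths and bounded mean depth.
- We show that Theorems 4.1, 4.4 and 4.6 of CHW fail on graphs with at most four nodes. What we prove is the conclusion they were meant to support, stated in Section 3.2.5 of CHW.

## 2 Related Works

### 2.1 Theory of Graph-based Architecture Spaces

Shu et al. (2020) observed that search algorithms prefer wide, shallow cells. The closest precursor of CHW is Chen et al. (2022), who compared NNGP eigenvalue bounds on three graphs and proposed the path-sum rule. The model, the indicators and the "no free lunch" statement used here are due to CHW. We know of no other proof of that statement.

### 2.2 Expressivity, Convergence, and Generalization

- **Expressivity.** Circle inputs and curvature come from Poole et al. (2016). Hanin et al. (2021) computed the expected length for chains, and the single-path formula below is theirs. Orthogonality of contributions from different paths appears in Balduzzi et al. (2017). Exposing Gaussian weights one layer at a time is standard, and Yang (2019) treats general architectures.
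- **Convergence.** Our proof that one-layer kernels are positive definite is the non-differentiability argument of Du et al. (2019).
- **Generalization.** Zhu et al. (2022) bound the least NTK eigenvalue of chains with optional residual connections. Like them, we bound the eigenvalue from above through the diagonal.

## 3 "No Free Lunch" in an Architecture Space

This section states the result and the idea of its proof. Formal definitions follow in Section 4.

### 3.1 Graph Topology

An architecture has nodes $0,\dots,H$. Each pair $(s,t)$ with $s<t$ is a *zero*, *skip* or *linear* edge. Paths use only nonzero edges, and the *depth* of a path is its number of linear edges.

Let $P$ be the number of paths from $0$ to $H$, and let $S$ be the sum of their depths. Thus $P\le 2^{H-1}$ is the topological width and $S/P$ is the mean depth. As in CHW (Remark 3.1 and the footnote in Section 4.3), the budget is fixed by fixing $H$ and the channel width $m$, and we require $S>0$.

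Let $C_d$ be the path $0\to1\to\dots\to H$ whose first $d$ edges are linear and whose remaining edges are skips. All other edges of $C_d$ are zero.

### 3.2 Architecture Biases

Expressivity is optimized by minimizing the mean Jacobian norm $\mathcal L$. Convergence and generalization are optimized by maximizing the least eigenvalues of the NNGP kernel $K$ and the NTK $G$.

**Theorem 1 (No Free Lunch).** *Let $H\ge2$, and let the training inputs be pairwise non-parallel unit vectors.*

*(a) There is $m_0(H)$ such that, for all $m\ge m_0(H)$ and every input circle, $C_H$ is the only minimizer of $\mathcal L$.*

*(b) For every $m$, each maximizer of $\lambda_{\min}(K)$, $\lambda_{\min}(G)$ or $\lambda_{\min}(K+G)$ has $P\ge2$.*

*(c) Each such maximizer has $P\ge c\,2^H$ and $S/P\le1/c$, where $c>0$ depends only on the Gram matrix of the inputs.*

*In particular, for $m\ge m_0(H)$ no architecture is optimal for all three indicators.*

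The idea is as follows. Each linear edge sends the input tangent into a fresh orthogonal direction. A second path therefore makes the tangent longer, whereas a single path shrinks it slightly at each layer. On the other hand, a new linear edge from input to output adds a positive definite matrix to both kernels of a chain.

The last assertion needs only (a) and the case $K$ of (b). It therefore holds however generalization is scored, including by the bound in Eq. (8) of CHW.

## 4 Formal Results

### 4.1 Problem Setup and Notation

The features $X^{(t)}\in\mathbb R^m$, with $m\ge2$, are given by $X^{(0)}=x$ and

$$
X^{(t)}=\sum_{(s,t)\text{ skip}}X^{(s)}+\sum_{(s,t)\text{ linear}}\sqrt{2/m}\;\sigma\big(W^{(s,t)}X^{(s)}\big).
$$

Here $\sigma$ is the ReLU, and all weights are independent standard Gaussians. This is the model of Eqs. (1)–(2) in CHW. Derivatives are computed by the chain rule with $\sigma'(0)=0$. We write $|\cdot|$ for the Euclidean or Frobenius norm and put $\bar{\mathbf 1}=m^{-1/2}(1,\dots,1)^\top$.

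For orthonormal $\mathbf u_0,\mathbf u_1$, let $x(\theta)=\mathbf u_0\cos\theta+\mathbf u_1\sin\theta$ and $J^{(t)}=\partial_\theta X^{(t)}$. Define

$$
\mathcal L=\frac1{2\pi}\int_0^{2\pi}\mathbb E\,|J^{(H)}(\theta)|\,d\theta .
$$

Changing the radius of the circle multiplies $\mathcal L$ by the same factor for every architecture.

For training inputs $x_1,\dots,x_N$, define

$$
K_{ij}=\mathbb E\big\langle X^{(H)}(x_i),X^{(H)}(x_j)\big\rangle,\qquad
G_{ij}=\mathbb E\big\langle \partial_WX^{(H)}(x_i),\partial_WX^{(H)}(x_j)\big\rangle ,
$$

where $W$ collects all weights. Appending a trainable Gaussian readout changes the NTK to $K+G$, so Theorem 1 covers both conventions. We write $K_1,G_1$ for the kernels of a single linear edge.

### 4.2 Expressivity Analysis (for Theorem 1(a))

Let $Y=\sqrt{2/m}\,\sigma(g)$ with $g\sim\mathcal N(0,I_m)$, and put $a=\mathbb E|Y|$. Then

$$
\mathbb E|Y|^2=1,\qquad \mathbb EY=\pi^{-1/2}\bar{\mathbf 1},\qquad 0<a<1. \tag{1}
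$$

The last inequality is strict because $|Y|$ is not constant.

**Theorem 2 (Jacobian).** *A single-path architecture of depth $d$ has $\mathcal L=a^d$. For $m\ge m_0(H)$, every architecture with $P\ge2$ has $\mathcal L>1$ on every circle.*

The only single-path architecture of depth $H$ is $C_H$, so Theorem 1(a) follows.

CHW minimize $\mathcal L$ as a proxy for maximizing the curvature $\kappa$ of the output curve. For centered circles, the conflict also holds for the limiting curvature itself.

**Corollary 3 (Curvature).** *Suppose $\mathbf u_0,\mathbf u_1\perp\bar{\mathbf 1}$, fix $\theta$, and let $m\to\infty$. Then $|J^{(H)}|^2$ converges in probability to the number $Q$ of ordered pairs of paths with the same linear edges. The curvature converges in probability to $1$ if $P=1$, and to a smaller constant if $P\ge2$.*

### 4.3 Convergence and Generalization Analysis (for Theorem 1(b), (c))

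**Theorem 4 (One Extra Edge).** *The matrices $K_1$ and $G_1$ are positive definite. For $H\ge2$ and $1\le d\le H$, adding the linear edge $(0,H)$ to $C_d$ changes its kernels $K,G$ to*

$$
K'\succeq K+K_1,\qquad G'=G+G_1 .
$$

Every single-path architecture has the kernels of some $C_d$, so Theorem 1(b) follows.

**Theorem 5 (Width and Depth).** *For every architecture and every $m$,*

$$
K_{11}+G_{11}\le\min\Big\{P(P+S),\ \ 100\cdot4^H\exp\Big(-\frac{S}{20\cdot2^H}\Big)\Big\}.
$$

To deduce Theorem 1(c), let $M$ be $K$, $G$ or $K+G$. Let $\mu\in(0,2]$ be its least eigenvalue for a single linear edge. This number depends only on the Gram matrix of the inputs.

Consider the architecture whose only edge out of $0$ is a linear edge to $1$, and whose edges among $1,\dots,H$ are all skips. It outputs $2^{H-2}X^{(1)}$. Every maximizer therefore satisfies

$$
4^{H-2}\mu\le\lambda_{\min}(M)\le K_{11}+G_{11}.
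$$

Put $\Lambda=21\log(1600/\mu)$. The second bound of Theorem 5 and $P\le2^{H-1}$ give $P+S\le\Lambda2^H$. The first bound then gives $P\ge\mu2^H/(16\Lambda)$. So (c) holds with $c=\mu/(16\Lambda^2)$, minimized over the three choices of $M$.

The conflict persists if the budget counts weight matrices rather than nodes.

**Corollary 6 (Counted Parameters).** *Let $H\ge3$ and fix the Gram matrix of the inputs. Restrict to architectures with at most $L\ge1$ linear edges, or with exactly $L$ of them, where $1\le L\le H$. For large $m$, no minimizer of $\mathcal L$ maximizes $\lambda_{\min}(K)$.*

## 5 Conclusion and Discussions

The "no free lunch" theorem follows from two facts: a second path lengthens the tangent, and a parallel layer raises the least eigenvalues of a chain.

There are three limitations. First, the theorem concerns the indicators at initialization. We do not reprove or use the training guarantees by which CHW motivate them (their Theorems 4.3 and 4.5). Second, $m_0(H)$ is not explicit, and $c$ is small, so part (c) is informative only for large $H$. Third, the indicators depend on scale: doubling the output doubles $\mathcal L$ and quadruples both kernels. We make no claim about normalized networks.

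## A Expressivity

### A.1 Proof of Theorem 2

**Single paths.** A linear edge with rows $w_k$, input $X\ne0$ and tangent $J$ outputs a tangent of squared norm

$$
\frac2m\sum_k \mathbb 1\{w_k\cdot X>0\}\,(w_k\cdot J)^2 .
$$

Replacing $w_k$ by $-w_k$ flips the indicator and preserves the square. So the indicator is a fair coin independent of the square, and the sum has the law of $|J|^2|Y|^2$. On a single path, $X=0$ only if all gates of an earlier layer are closed, and then $J=0$ too. Each linear edge thus multiplies $\mathbb E|J|$ by $a$.

**Two vectors per edge.** Now take any architecture and discard the nodes not reachable from $0$. Fix $\theta$, and write $x=x(\theta)$ and $v=x'(\theta)$. At node $s$, choose orthonormal $\omega_s,\omega_s'$ with

$$
X^{(s)}=|X^{(s)}|\,\omega_s,\qquad J^{(s)}=\alpha_s\omega_s+h_s\omega'_s,\qquad h_s=\operatorname{dist}(J^{(s)},\mathbb RX^{(s)}).
$$

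If $X^{(s)}=0$, instead take any fixed orthonormal pair and put $\alpha_s=h_s=0$.

For a linear edge $e$ with tail $s=s(e)$, let $g_e=W^e\omega_s$ and $g'_e=W^e\omega'_s$. Exposing the weights in order of their tails shows that all these vectors are independent standard Gaussians. Put

$$
Y_e=\sqrt{2/m}\,\sigma(g_e),\qquad Z_e=\sqrt{2/m}\;\mathbb 1\{g_e>0\}\odot g_e' .
$$

The edge outputs the feature $|X^{(s)}|Y_e$ and the tangent $\alpha_sY_e+h_sZ_e$.

Let $n_t$ count the skip-only paths from $0$ to $t$, and let $n_{e,t}$ count those from the head of $e$ to $t$. Empty paths are included. Then

$$
X^{(t)}=n_tx+\sum_en_{e,t}|X^{(s(e))}|\,Y_e,\qquad
J^{(t)}=n_tv+\sum_en_{e,t}\big(\alpha_{s(e)}Y_e+h_{s(e)}Z_e\big). \tag{2}
$$

The number of all paths from $0$ to $t$ is $P_t=n_t+\sum_en_{e,t}P_{s(e)}$.

**Large width.** Suppose that some architecture with $P\ge2$ has $\mathcal L\le1$ along a sequence of circles and widths $m\to\infty$. Pass to a subsequence on which $\langle\mathbf u_0,\bar{\mathbf 1}\rangle$ and $\langle\mathbf u_1,\bar{\mathbf 1}\rangle$ converge.

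Put $\widetilde Y_e=Y_e-\pi^{-1/2}\bar{\mathbf 1}$. The vectors $\widetilde Y_e,Z_e$ have independent centered coordinates and are mutually uncorrelated. By Chebyshev's inequality, in probability,

$$
|\widetilde Y_e|^2\to1-1/\pi,\qquad |Z_e|^2\to1,
$$

and their inner products with one another and with $x,v,\bar{\mathbf 1}$ tend to $0$. So the Gram matrix of $x,v,(Y_e),(Z_e)$ has a deterministic limit. Realize that limit by vectors with the same names. These vectors are **linearly independent**, and the $Z_e$ are **orthonormal and orthogonal to all the others**.

The recursion (2) computes $|X^{(t)}|$, $\alpha_t$, $h_t$ and $|J^{(t)}|$ from the Gram matrix. At the limit every $X^{(t)}$ is nonzero, by linear independence and induction, so the recursion is continuous there. Hence these quantities converge in probability to their values for the limit vectors.

**Pythagoras.** We claim that the limit vectors satisfy $h_t\ge1$, with equality only if $P_t=1$. We use induction on $t$.

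If all $n_{e,t}$ vanish, then $h_t=n_t=P_t$ and the claim holds. Otherwise, for every real $\lambda$,

$$
|J^{(t)}-\lambda X^{(t)}|^2=\sum_en_{e,t}^2h_{s(e)}^2+\big|\,n_tv+(\text{a combination of }x\text{ and the }Y_e)\,\big|^2 .
$$

Take the minimizing $\lambda$, so that the left side is $h_t^2$. The sum is at least $1$, and the last term is positive if $n_t>0$. So $h_t\ge1$. Equality forces $n_t=0$ and a single contributing edge $e$, with $n_{e,t}=h_{s(e)}=1$. Then $P_t=P_{s(e)}=1$, which proves the claim.

Since $P\ge2$, for every $\theta$ the norm $|J^{(H)}|\ge h_H$ converges in probability to a number greater than $1$. Fatou's lemma gives $\liminf\mathcal L>1$, a contradiction. There are finitely many architectures, so one $m_0(H)$ serves for all. ∎

### A.2 Proof of Corollary 3

In the limit, $x$ and $v$ are now orthogonal to every $Y_e$. Induction in (2) gives $\alpha_t=0$ and $|J^{(t)}|^2=Q_t$, where

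$$
Q_t=n_t^2+\sum_en_{e,t}^2Q_{s(e)} .
$$

This recursion counts ordered pairs of paths with the same linear edges, grouped by the last such edge. So $Q_H=Q$.

With its gates fixed the network is linear, so $\partial_\theta^2X^{(H)}=-X^{(H)}$. The curvature is therefore $|X^{(H)}|\,h_H/|J^{(H)}|^3$, whose limit is $|X^{(H)}|/Q$. By induction, the limit vectors satisfy

$$
|X^{(t)}|\le n_t+\sum_en_{e,t}|X^{(s(e))}|\le Q_t .
$$

By linear independence, equality holds exactly when a single term is present, its multiplicity is $1$, and equality holds at its tail (if it comes from an edge). This is the case exactly when $P_t=1$. ∎

## B Convergence and Generalization

### B.1 Proof of Theorem 4

For $\beta\in\mathbb R^N$, let $\varphi(w)=\sum_i\beta_i\sigma(w\cdot x_i)$. With $w$ standard Gaussian,

$$
\beta^\top K_1\beta=2\,\mathbb E\,\varphi(w)^2,\qquad \beta^\top G_1\beta=2\,\mathbb E\,|\nabla\varphi(w)|^2 .
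$$

If either vanishes, the continuous piecewise linear function $\varphi$ is identically zero. The inputs are non-parallel, so $x_i^\perp$ contains a point lying on no other $x_j^\perp$. At that point $\sigma(w\cdot x_i)$ is not differentiable, while the other terms are. Hence $\beta_i=0$ for every $i$, and $K_1,G_1\succ0$.

The new edge has its own weights and acts directly on the input, so $G'=G+G_1$. Its output is independent of the output of $C_d$. By (1), the two outputs have means $\pi^{-1/2}\bar{\mathbf 1}$ and $a^{d-1}\pi^{-1/2}\bar{\mathbf 1}$ at every $x_i$. Therefore

$$
K'=K+K_1+\frac{2a^{d-1}}{\pi}\,\mathbf 1_N\mathbf 1_N^\top\succeq K+K_1 .\qquad ∎
$$

### B.2 Proof of Theorem 5

Fix the input $x_1$, and write $\|\cdot\|=(\mathbb E|\cdot|^2)^{1/2}$. A linear edge $e$ with input $X\neq0$ multiplies $X$ and its weight derivatives by

$$
B=\sqrt{2/m}\,\operatorname{diag}\big(\mathbb 1\{W^eX>0\}\big)\,W^e .
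$$

For a fixed matrix $\Phi$, the sign flip of A.1 and (1) give

$$
\mathbb E|B\Phi|^2=|\Phi|^2,\qquad \mathbb EB=\pi^{-1/2}\,\bar{\mathbf 1}X^\top/|X| . \tag{3}
$$

The edge also creates derivatives with respect to $W^e$. They occupy new columns and have mean squared norm $|X|^2$. If $X=0$, all outputs of the edge vanish.

**First bound.** Let $S_t$ be the total depth of the paths from $0$ to $t$. We show by induction that

$$
\|X^{(t)}\|\le P_t,\qquad \|\partial_WX^{(t)}\|\le\sqrt{P_tS_t}.
$$

A skip edge preserves both bounds. A linear edge out of $s$ carries $P_s$ paths of total depth $S_s+P_s$. It preserves the feature norm, and its derivative has squared norm at most $P_sS_s+P_s^2$. So it preserves both bounds too. The triangle and Cauchy–Schwarz inequalities handle the sum at a node. Hence $K_{11}+G_{11}\le P^2+PS$.

**Second bound.** Let

$$
\Phi_t=\big(X^{(t)},\,20^{-1/2}\partial_WX^{(t)}\big),\qquad r_t=\|\Phi_t\| .
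$$

The output of an edge leaving $s$ has norm at most $r_s$ if the edge is zero or skip. It has norm at most $\sqrt{1.05}\,r_s\le1.03\,r_s$ if the edge is linear.

Suppose that $(\ell,t)$ is linear, that the sum of the other edges into $t$ has norm at most $z$, and that $1.03\,r_\ell\le y\le z$. That sum is independent of $W^{(\ell,t)}$ and vanishes in its columns. By (3),

$$
r_t^2\le z^2+y^2+2\pi^{-1/2}zy\le(z+0.8y)^2 . \tag{4}
$$

So a linear edge causes a definite loss in the triangle inequality. We now add up these losses.

Let $\ell(t)$ be the largest $\ell\ge1$ such that $(\ell,t)$ is linear, if there is one. Put $b_0=2$, $R_t=b_0+\dots+b_t$, and

$$
b_t=\begin{cases}R_{t-1}-b_{\ell(t)}/10&\text{if }\ell(t)\text{ exists},\\ R_{t-1}&\text{otherwise.}\end{cases}
$$

Then $R_{t-1}/2\le b_t\le R_{t-1}$ for $t\ge1$.

We claim that $r_t\le b_t$, by induction. If $\ell(t)$ does not exist, this is the triangle inequality, since an edge out of $0$ has norm at most $1.03\le b_0$. Otherwise apply (4) with

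$$
\ell=\ell(t),\qquad y=1.03\,b_\ell,\qquad z=R_{t-1}-b_\ell+0.03R_{\ell-1}\ge1.03R_{\ell-1}\ge y .
$$

Since $R_{\ell-1}\le2b_\ell$, we get $r_t\le R_{t-1}-0.116\,b_\ell\le b_t$.

For $\ell=\ell(t)$ we have $b_\ell\ge R_{\ell-1}/2\ge2^{\ell-t-1}R_{t-1}$. Thus $R_t\le2R_{t-1}(1-2^{\ell-t}/40)$. Let $D=\sum_t2^{\ell(t)-t}$, summed over the $t$ for which $\ell(t)$ exists. Then

$$
r_H\le R_H\le2^{H+1}e^{-D/40}.
$$

Finally, $S$ is the sum over linear edges of the number of paths through each. Edges out of $0$ contribute at most $P$. An edge $(\ell,t)$ with $\ell\ge1$ contributes at most $2^{\ell-1}2^{H-t}$. Summing over $\ell\le\ell(t)$ gives $S\le2^H(1+D)$. Hence

$$
K_{11}+G_{11}\le20\,r_H^2\le80\,e^{1/20}\,4^H\exp\Big(-\frac S{20\cdot2^H}\Big),
$$

and $80e^{1/20}<100$. ∎

### B.3 Proof of Corollary 6

By Theorem 2, every minimizer has the kernels of $C_d$ with $d=\min(L,H)$. Add the skip edge $(1,H)$ to $C_d$, which costs no parameters. The new kernel is

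$$
K+K_1+T+T^\top,\qquad T_{ij}=\mathbb E\langle X^{(1)}(x_i),X^{(d)}(x_j)\rangle .
$$

If $d=1$, then $T=K_1$. If $d\ge2$, averaging over the last weight matrix gives

$$
T_{ij}=\pi^{-1/2}\,\mathbb E\big[\langle X^{(1)}(x_i),\bar{\mathbf 1}\rangle\,|X^{(d-1)}(x_j)|\big]\longrightarrow1/\pi ,
$$

because the two factors converge in $L^2$ to $\pi^{-1/2}$ and $1$. In both cases the least eigenvalue rises by at least $\lambda_{\min}(K_1)-o(1)$, which is positive for large $m$. ∎

## C Counterexamples to the Printed Path Formulas

Both examples have two paths, each of depth one. Both satisfy the equal-depth assumption that CHW add in their Remark E.2.

**CHW Theorem 4.1** equates the integrated Jacobian norm with

$$
C\sum_p\exp\big[-5d_p/(8m)+O(d_p/m^2)\big],
$$

where $d_p$ is the depth of path $p$ and $C$ does not depend on the graph. Take $H=2$, with $(0,1)$ and $(0,2)$ linear and $(1,2)$ a skip. The formula predicts asymptotically twice the value for a single linear edge.

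The output tangent is in fact a sum $Z_e+Z_{e'}$ of independent centered vectors, so $\mathcal L\le\sqrt2$. A single edge has $\mathcal L=a\to1$. No choice of $C$ repairs the formula.

**CHW Theorems 4.4 and 4.6** bound $\lambda_{\min}(K)$ and $\lambda_{\min}(G)$ in terms of the one-layer kernel map $f$, which has $f(0)=1/\pi$ and $f'(0)=1/2$. For two orthonormal inputs and two paths of depth one, the bounds read

$$
\lambda_{\min}(K)\le2-2/\pi,\qquad \lambda_{\min}(G)\le4-3/\pi .
$$

Take $H=3$, with $(0,1)$ linear, with $(1,2),(2,3),(1,3)$ skips, and with the other edges zero. The output is $2X^{(1)}$, so $K=4K_1$ and $G=4G_1=4I$. Hence $\lambda_{\min}(K)=4-4/\pi$ and $\lambda_{\min}(K+G)\ge\lambda_{\min}(G)=4$. Both bounds fail.

The derivation in CHW takes the kernel of a sum to be the sum of the kernels. If that rule is adopted as a definition and Remark E.2 is assumed, then $K_{ij}=Pf^{d}(\langle x_i,x_j\rangle)$, where $d$ is the common depth. Their Theorem 4.4 is then the Rayleigh quotient bound at the difference of two coordinate vectors. The last example shows that this matrix need not be the kernel of the network. Theorem 1 concerns the network's own kernels, with all cross terms included.
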